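# On the Integrality Ratio for the Traveling Salesman Problem with Bounded Asymmetry

Claude

*Autonomous unpublished manuscript*

We strengthen the lower bound of Charikar, Goemans, and Karloff for asymmetric TSP by restricting the metrics and tightening the relaxation. For $1\le\beta\le3$, on metrics with $c_{ji}\le\beta c_{ij}$, the Held-Karp relaxation has integrality ratio at least $1+\beta/3$. With all inequalities of the symmetric TSP polytope added, its ratio is exactly $(1+\beta)/2$. For two classes of half-integral solutions, we give matching upper bounds in terms of $\beta$ and of the number of vertices. The lower bound for unrestricted metrics remains 2.

*Key words:* asymmetric traveling salesman problem; Held-Karp relaxation; integrality ratio; bounded asymmetry

## 1. Introduction.

An instance of the asymmetric traveling salesman problem (ATSP) consists of a set $V$ of $n\ge3$ cities and nonnegative costs $c_{ij}$ obeying the triangle inequality. We write $ATSP$ for the cost of a cheapest tour. The standard lower bound, due to Held and Karp [8], is the value $HK$ of the linear program

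$$
\begin{aligned}
\min\quad & c(x)=\sum_{i\ne j}c_{ij}x_{ij}\\
\text{subject to}\quad & x(\delta^+(S))\ge1 && \text{for all } \varnothing\ne S\subsetneq V,\\
& x(\delta^+(v))=x(\delta^-(v))=1 && \text{for all } v\in V,\\
& x\ge0 .
\end{aligned}\tag{1}
$$

For symmetric costs, the supremum of $ATSP/HK$ is at least $4/3$, by the classical example with three long paths. It is at most $3/2$ (Wolsey [16]), and in fact slightly smaller (Karlin et al. [10]). Carr and Vempala [3] conjectured that $4/3$ is also an upper bound for asymmetric costs. Charikar, Goemans, and Karloff [4] disproved this with instances on $\Theta(r^k)$ vertices for which

$$
\frac{ATSP}{HK}\ge\frac{r-1}{r+1}\Bigl(2-\frac1k\Bigr).\tag{2}
$$

Boyd and Elliott-Magwood [2, 6] found another family with limit 2, and Köhne et al. [11] converted it to unweighted digraphs. Cheriyan et al. [5] proved lower bounds for Sherali-Adams strengthenings. Svensson et al. [13] showed that the ratio is bounded. After improvements by Traub and Vygen [14] and Vygen [15], Hajiaghayi and Yun [7] brought the upper bound below $12.27$.

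We ask how much asymmetry it takes to move from $4/3$ to 2. Call an instance *$\beta$-asymmetric* if $c_{ji}\le\beta c_{ij}$ for all $i,j$. This parameter has been studied for road networks (Martínez Mori and Samaranayake [12]) and in approximation algorithms (Behrendt et al. [1]). Wolsey's bound, applied to the costs $(c_{ij}+c_{ji})/2$, gives $ATSP\le\frac34(1+\beta)HK$. We know of no earlier lower bound stated in terms of $\beta$. Our main result gives one that runs linearly from the three-path example to the bound of [4].

**Theorem 1.1.** *Let $1\le\beta\le3$, $r\ge3$, $k\ge1$, and $\Lambda=\sum_{i=0}^{k-1}\bigl(\frac{\beta-1}{2}\bigr)^i$. There is a $\beta$-asymmetric instance on at most $6r^k$ vertices with*

$$
\frac{ATSP}{HK}\ge\frac{r-1}{r+1}\Bigl(2-\frac{2}{3\Lambda}\Bigr).
$$

*As $r$ and $k$ grow, the right-hand side converges to $1+\beta/3$.*

For $\beta=3$ we have $\Lambda=k$, so Theorem 1.1 implies (2). It also shows that the conjecture of Carr and Vempala fails for every $\beta>1$, and that the ratio exceeds $3/2$ for every $\beta>3/2$.

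One can tighten (1) by requiring that the vector $(x_{ij}+x_{ji})$ lie in the convex hull of the undirected Hamiltonian cycles. This imposes the comb inequalities, the clique tree inequalities, and all other inequalities valid for the symmetric problem. Let $HK^+\ge HK$ be the resulting bound. We determine its ratio exactly.

**Theorem 1.2.** *For $1\le\beta\le3$, the supremum of $ATSP/HK^+$ over all $\beta$-asymmetric instances with $ATSP>0$ is $(1+\beta)/2$. In particular, it is 2 for $\beta=3$.*

We do not obtain a ratio above 2, and we do not determine the ratio of (1) for any $\beta$. We do show that Theorem 1.1 is best possible for solutions of the kind it uses. These are half-integral *two-way cycle cut points*, defined in §2. Cycle cut points are the directed counterpart of the solutions for which Jin et al. [9] proved the symmetric bound $4/3$.

**Theorem 1.3.** *If $x$ is a half-integral two-way cycle cut point and $c$ is $\beta$-asymmetric, then $ATSP\le(1+\beta/3)\,c(x)$.*

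It was noted in [4] that the construction there needs exponentially many vertices in $1/\epsilon$ to reach $2-\epsilon$. For half-integral cycle cut points this cannot be avoided, whatever the asymmetry.

**Theorem 1.4.** *If $x$ is a half-integral cycle cut point on at most $n$ vertices, then for every metric $c$,*

$$
ATSP\le\Bigl(2-\Bigl(\frac23-o(1)\Bigr)\frac{\ln\ln n}{\ln n}\Bigr)c(x).
$$

*The constant $2/3$ cannot be increased.*

The recursive digraph in our instances is that of [4], and joining three copies of it is the idea of the three-path example. We allow every arc to be traversed backward, adapt the weights to $\beta$, and base the analysis on the parity of the flow through each copy. This is done in §3. The upper bounds in §§4 and 5 work down a hierarchy of tight sets, an approach we take from [9].

## 2. Definitions.

Digraphs may have parallel arcs. The first definition follows [4].

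**Definition 2.1.** Let $F$ be a multiset of arcs of a digraph. The *deficiency* of a vertex is its outdegree in $F$ minus its indegree. We call $F$ *Eulerian* if all deficiencies vanish and $F$ weakly connects all vertices. We call $F$ *$(s,t)$-Eulerian* if all deficiencies outside $\{s,t\}$ vanish and $F$ weakly connects every vertex to $s$ or $t$.

**Definition 2.2.** Given a digraph $D$ with arc weights $w\ge0$, we obtain $D^\beta$ by adding, for each arc $a=(u,v)$, a *reverse copy* $(v,u)$ of weight $\beta w_a$.

If $D$ is connected, the shortest-path metric of $D^\beta$ is $\beta$-asymmetric. Its value $ATSP$ is the least weight of an Eulerian multiset in $D^\beta$.

A half-integral solution $x$ of (1) corresponds to a digraph $D$ with $2x_{ij}$ arcs from $i$ to $j$. All indegrees and outdegrees of $D$ equal 2, and every cut has at least two arcs in each direction. A vertex set is *tight* if exactly two arcs enter it, and hence exactly two leave it. These four arcs form its *boundary*.

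**Definition 2.3.** A *hierarchy* for $D$ consists of a vertex $o$ and a binary tree of tight sets, called its *members*. The top member is $V\setminus\{o\}$ and the leaves are singletons. Every member that is not a leaf is called a *node* and is the disjoint union of its two children. If $D$ has a hierarchy, $x$ is a *cycle cut point*.

Let $S$ be a node with children $A$ and $B$. As all three sets are tight, exactly two arcs join $A$ and $B$, and each child meets two boundary arcs of $S$.

**Definition 2.4.** The two arcs between $A$ and $B$ form the *link* of $S$. The link and the node are *two-way* if these arcs go in opposite directions, and *one-way* otherwise. A cycle cut point is *two-way* if it has a hierarchy in which all links are two-way.

At a two-way node, each child meets one arc entering $S$ and one leaving $S$. If a one-way link goes from $A$ to $B$, then both arcs entering $S$ end in $A$ and both arcs leaving $S$ start in $B$.

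Every arc not incident to $o$ lies in exactly one link. A multiset connects all vertices if it uses, in either direction, an arc of every link and an arc at $o$.

## 3. Instances of bounded asymmetry and their analysis.

Fix $\beta$, $r$, and $k$ as in Theorem 1.1. With the convention $0^0=1$, put

$$
w_j=\Bigl(\frac{\beta-1}{2r}\Bigr)^{k-j},\qquad W_0=0,\qquad W_j=w_j+rW_{j-1}\qquad(1\le j\le k).
$$

Then $w_k=1$ and $W_k=\Lambda$.

Let $G_0$ be a single vertex, serving as both source and sink. For $j\ge1$, the digraph $G_j$ has a new source $s$, a new sink $t$, and disjoint copies $H_1,\dots,H_r$ of $G_{j-1}$. Denote the source and sink of $H_i$ by $u_i$ and $v_i$, and set $u_0=v_0=s$ and $u_{r+1}=v_{r+1}=t$. For $0\le i\le r$, add the arcs $(u_i,u_{i+1})$ and $(v_{i+1},v_i)$, each of weight $w_j$. These two arcs and their reverse copies form *gap $i$* of $G_j^\beta$. By induction, $G_j$ has total weight $2(r+1)W_j$ and has $r^j+2(r^j-1)/(r-1)\le2r^j$ vertices.

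**Proposition 3.1.** *Let $1\le j\le k$, let $F$ be $(s,t)$-Eulerian in $G_j^\beta$, and let $f$ be the deficiency of $s$. The weight of $F$ is at least $2(r-1)W_j$ if $f$ is even, and at least $(r-1)(2W_j-w_j)$ if $f$ is odd.*

*Proof.* We use induction on $j$. Let $\varphi=2$ if $f$ is even and $\varphi=1$ if $f$ is odd. Let $p_i$ be the multiplicity of $(u_i,u_{i+1})$ in $F$ minus that of its reverse copy, and define $q_i$ in the same way for $(v_{i+1},v_i)$. Summing deficiencies over $s$ and $H_1,\dots,H_i$ gives $p_i-q_i=f$.

Call a gap *empty* if $F$ has no arc in it. This can happen only when $f=0$. At most one gap is empty, since the copies between two empty gaps would be cut off from $s$ and $t$. The number of arcs of $F$ in a gap has the parity of $f$, so a nonempty gap contains at least $\varphi$ of them.

Put $p^*=1$ if $f=0$, and $p^*=\max\{f,0\}$ otherwise. In either case $2p^*-f\ge\varphi$. Call gap $i$ *irregular* if $p_i-p^*$ is odd. We claim that $F$ has weight at least $(\varphi+\beta-1)w_j$ in a nonempty irregular gap. This is clear if $F$ uses a reverse copy there. Otherwise $p_i$ and $q_i$ are nonnegative and not both zero, so $p_i\ge p^*$, and irregularity gives $p_i\ge p^*+1$. The gap then contains $2p_i-f\ge\varphi+2$ arcs, which suffices because $\beta\le3$.

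Next we claim that, with $m$ irregular gaps, the weight of $F$ inside $H_1,\dots,H_r$ is at least

$$
2r(r-1)W_{j-1}-m(\beta-1)w_j.\tag{3}
$$

For $j=1$ this is trivial. For $j\ge2$, the part of $F$ in $H_i$ is $(u_i,v_i)$-Eulerian, with deficiency $p_{i-1}-p_i$ at $u_i$. If this is odd, one of the gaps $i-1$ and $i$ is irregular. Hence at most $2m$ copies have odd deficiency. The inductive bound for such a copy is lower than $2(r-1)W_{j-1}$ by $(r-1)w_{j-1}\le\frac{\beta-1}{2}w_j$. This proves (3).

Charge the negative term of (3) to the irregular gaps, $(\beta-1)w_j$ to each. Every nonempty gap still contributes at least $\varphi w_j$. An empty gap contributes at least $-2w_j$, which equals $-\varphi w_j$ because then $f=0$. So the $r+1$ gaps contribute at least $(r-1)\varphi w_j$, and the weight of $F$ is at least

$$
(r-1)(\varphi w_j+2rW_{j-1})=(r-1)\bigl(2W_j-(2-\varphi)w_j\bigr).\qquad\square
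$$

We close up $G_k$ in two ways. The digraph $C_k$ arises by identifying $s$ and $t$. The digraph $T_k$ consists of three disjoint copies of $G_k$, with sources $s_1,s_2,s_3$ and sinks $t_1,t_2,t_3$, and two directed triangles of weight zero,

$$
s_1\to s_2\to s_3\to s_1\qquad\text{and}\qquad t_1\to t_3\to t_2\to t_1 .
$$

**Lemma 3.1.** *Every Eulerian multiset has weight at least $(r-1)(2\Lambda-1)$ in $C_k^\beta$, and at least $(r-1)(6\Lambda-2)$ in $T_k^\beta$.*

*Proof.* The first bound is immediate from Proposition 3.1. An Eulerian multiset in $T_k^\beta$ restricts to an $(s_i,t_i)$-Eulerian multiset in the $i$th copy. The deficiencies of the three sources in these restrictions sum to zero, so at most two are odd. Now apply Proposition 3.1 to each copy. $\square$

**Lemma 3.2.** *Assigning $\frac12$ to every arc of $C_k$ or of $T_k$ gives a feasible solution of (1). For $C_k$, its symmetrization is the average of two Hamiltonian cycles. For $T_k$, it is a two-way cycle cut point.*

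*Proof.* All indegrees and outdegrees equal 2. For feasibility it is therefore enough to find four edges in every cut of the underlying undirected graph.

The edges of $G_j$ split into two undirected Hamiltonian $s$-$t$ paths. The first uses $u_iu_{i+1}$ for even $i$ and $v_iv_{i+1}$ for odd $i$, and the second does the opposite. Inside $H_i$ they follow the two paths given by induction. In $C_k$ these paths become Hamiltonian cycles, which proves both claims about $C_k$.

Consider a cut of $T_k$. If it splits a copy of $G_k$ without separating its source from its sink, each of the two paths crosses it at least twice. If it separates source from sink in two or more copies, each of these contributes two edges. If it does so in exactly one copy, it also splits a triangle, which contributes two more. If it splits no copy, it splits both triangles. In every case it has at least four edges.

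For the hierarchy, build each copy of $G_j$ by successively merging $\{s\},H_1,\dots,H_r,\{t\}$, with the $H_i$ built recursively. In the first copy of $G_k$, leave out $o=s_1$. Then merge the second and third copies, and merge the result with the rest of the first. Each step merges two tight sets joined by exactly one arc in each direction, so their union is tight and the link is two-way. $\square$

*Proof of Theorem 1.1.* Take the shortest-path metric of $T_k^\beta$. The solution $x$ of Lemma 3.2 gives $HK\le c(x)\le3(r+1)\Lambda$, while $ATSP\ge(r-1)(6\Lambda-2)$ by Lemma 3.1. This is the stated ratio. As $k$ grows, $1/\Lambda$ converges to $(3-\beta)/2$, so the limit is $2-(3-\beta)/3=1+\beta/3$. $\square$

*Proof of Theorem 1.2.* For the shortest-path metric of $C_k^\beta$, the two lemmas give $ATSP/HK^+\ge\frac{r-1}{r+1}(2-1/\Lambda)$, which converges to $(1+\beta)/2$.

The upper bound is the usual symmetrization argument. Let $x$ attain $HK^+$. Draw a Hamiltonian cycle containing each edge $ij$ with probability $x_{ij}+x_{ji}$, and orient it by a fair coin. Its expected cost is $\sum_{i\ne j}x_{ij}(c_{ij}+c_{ji})/2\le\frac{1+\beta}2c(x)$. $\square$

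## 4. Tours for two-way cycle cut points.

In this section $D$ has a hierarchy in which all links are two-way. A coloring of the arcs *pairs* a member $S$ if the two arcs entering $S$ have different colors and the two arcs leaving $S$ have these same two colors. It then selects one of the two bijections between the entering and the leaving arcs.

**Lemma 4.1.** *There are two colorings $\kappa,\kappa'$ of the arcs by $\{1,2,3\}$ that both pair every member and select different bijections at every member.*

*Proof.* Color the four arcs at $o$ so that this holds for $V\setminus\{o\}$. Suppose it holds for a node $S$ with children $A$ and $B$. Let $i_A,o_A$ be the arcs entering and leaving $S$ at $A$, and define $i_B,o_B$ likewise. Let the link consist of $a$, from $A$ to $B$, and $b$, from $B$ to $A$.

One coloring, say $\kappa$, matches $i_A$ with $o_B$ and $i_B$ with $o_A$. Extend it by $\kappa(a)=\kappa(i_A)$ and $\kappa(b)=\kappa(i_B)$. The other matches $i_A$ with $o_A$ and $i_B$ with $o_B$. Extend it by giving both $a$ and $b$ the color different from $\kappa'(i_A)$ and $\kappa'(i_B)$.

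At $A$, the coloring $\kappa$ now matches $i_A$ with $a$ and $b$ with $o_A$, whereas $\kappa'$ matches $i_A$ with $o_A$ and $b$ with $a$. The situation at $B$ is symmetric. $\square$

*Proof of Theorem 1.3.* Each color class of each coloring is balanced at every vertex. Choose $\tau,\tau'\in\{1,2,3\}$ independently and uniformly, and put

$$
g_a=1-[\kappa(a)=\tau]-[\kappa'(a)=\tau'],
$$

where brackets denote indicators. Then $g$ is a circulation. Let $F$ contain $a$ if $g_a=1$ and the reverse of $a$ if $g_a=-1$. For each link on which $g$ vanishes, pick one of its two arcs by a fair coin and add to $F$ both this arc and its reverse.

The multiset $F$ is balanced and uses every link. It also meets $o$. Otherwise, of the four arcs at $o$, one entering and one leaving arc would have $\kappa=\tau$ and the other two would have $\kappa'=\tau'$. The colorings would then select the same bijection at $V\setminus\{o\}$. Hence $F$ is Eulerian.

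Every arc has $g_a=1$ with probability $\frac49$ and $g_a=-1$ with probability $\frac19$. On a link, one coloring is constant and the other is not, so $g$ vanishes on the link with probability $\frac13\cdot\frac13$. In expectation, each arc is therefore used at most $\frac49+\frac1{18}=\frac12$ times forward and at most $\frac19+\frac1{18}=\frac16$ times backward. The arcs of $D$ have total cost $2c(x)$, so the expected cost of $F$ is at most $(\frac12+\frac\beta6)\,2c(x)$. Shortcutting turns $F$ into a tour. $\square$

## 5. The number of vertices.

Now let $D$ have an arbitrary hierarchy and at most $n$ vertices. No reverse arcs are used in this section. The digraph $D$ is itself Eulerian and has cost $2c(x)$. We will perturb it so that every arc is used less often on average.

**Definition 5.1.** A *perturbation* is a random integer vector $z\ge-1$, indexed by the arcs of $D$, such that

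(i) the multiplicities $1+z_a$ always form an Eulerian multiset;

(ii) $\mathrm E z_a\le0$ if $a$ is incident to $o$ or lies in a two-way link; and

(iii) the two arcs of each one-way link have the same value of $\mathrm E z_a$.

A two-way node $A$ *continues* its parent $S$ if $S$ is two-way and both arcs of the link of $S$ meet the same child of $A$. The connected components of this relation on the two-way nodes are called *chains*.

Consider a chain with $\ell$ nodes and top node $S$. The children of its nodes that lie outside the chain partition $S$ into *layers*. By induction on $\ell$, the layers can be ordered $L_0,\dots,L_\ell$ so that the links of the chain join consecutive layers, and so that $L_0$ and $L_\ell$ each meet one arc entering $S$ and one leaving $S$.

Fix an integer $R\ge2$. The *class* of the chain is $j=\lfloor\log_R|S|\rfloor$. Fewer than $R$ of its layers have size at least $R^j$. A link of the chain is *special* if it meets such a layer, and *ordinary* otherwise. Thus each chain has fewer than $2R$ special links.

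Let $e_1,e_2,e_3$ be the unit vectors of $\mathbb Z^3$, and let $\Phi$ be the set of the six vectors $e_p-e_q$ with $p\ne q$.

**Lemma 5.1.** *There is a circulation $Z$ on $D$ with values in $\Phi\cup\{0\}$ whose net flow across every link lies in $\Phi$. In each of the three coordinates, the multiplicities $1+Z_a$ use every link and an arc at $o$.*

*Proof.* Send a vector of $\Phi$ from $o$ into one child of $V\setminus\{o\}$ along one arc, and from the other child back to $o$ along another. A vector sent against the direction of an arc is negated. The remaining two arcs at $o$ get the value 0.

Suppose that the boundary of a node $S$ has been assigned. Name its children so that some link arc $a$ goes from $A$ to $B$. Suppose that the net flow required from $A$ to $B$ is $f=e_p-e_q\in\Phi$, and let $m$ be the third index. We will take $Z_a=v$ with

$$
v\in\{0,\ f,\ e_m-e_q\}=\{e_h-e_q:h=1,2,3\}.
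$$

The other link arc gets $f-v$ if the link is one-way and $v-f$ if it is two-way. All these values lie in $\Phi\cup\{0\}$. Their sum over the link is $f$ or $2e_h-e_p-e_q$. No coordinate of this sum is below $-1$, so the link is used in each coordinate.

It remains to choose $v$. The net inflows into $A$ along its four boundary arcs are $w$, $f-w$, $-v$, and $v-f$, for some $w$. As $w$ and $f-w$ both lie in $\Phi\cup\{0\}$, they both lie in

$$
X=\{0,\ f,\ e_m-e_q,\ e_p-e_m\}.
$$

If $A$ is a node, each of its children meets two of the four arcs. So the net flow across its link is $\pm f$, or $\pm(w'-v)$ for some fixed $w'\in X$. For every $w'\in X$, two of the three choices of $v$ give $w'-v\in\Phi$. Thus $A$ rules out at most one choice. The same holds for $B$, so a choice remains. $\square$

**Lemma 5.2.** *For every $j$ there is a perturbation with $\mathrm E z_a=-\frac13$ on all ordinary links of chains of class $j$.*

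*Proof.* Consider a chain of class $j$. The circulation $Z$ sends the same net flow $f=e_p-e_q$ from each layer to the next. On every ordinary link, replace the value of the forward arc by $-e_q$ and that of the backward arc by $-e_p$. The net flow is unchanged, and the link is still used in each coordinate. After doing this for all chains of class $j$, let $z$ be a uniformly random coordinate. Then $\mathrm E z_a=-\frac13$ on the altered arcs and $\mathrm E z_a=0$ elsewhere.

We must restore balance inside the layers that meet an altered link. These layers have size less than $R^j$, so they contain no chain of class $j$ and are pairwise disjoint.

Each such layer has at most two boundary arcs with $z_a\ne0$, and the values are $\pm1$. To see this, split its boundary into the pair of arcs on its left and the pair on its right. If the chosen coordinate of $f$ is $\pm1$, each pair has exactly one nonzero value. If it is 0, then $z$ vanishes on an altered pair.

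We redefine $z$ inside the layer from the top down, maintaining this property for all members. At a node with the property, the net flow required across the link is 0 or $\pm1$. If it is 0, set $z=0$ on the link. Otherwise let a single link arc carry it, and give the other the value 0. For a two-way link, use the arc that then receives $-1$. For a one-way link, choose the arc by a fair coin. Both children inherit the property, every link is used, and conditions (ii) and (iii) hold. $\square$

**Lemma 5.3.** *There is a perturbation with $\mathrm E z_a\le-\frac1{32R}$ on all special links, and another with $\mathrm E z_a=-\frac12$ on the arcs at $o$.*

*Proof.* We first partition the arcs into cycles. To do so, we construct a random coloring, with any number of colors, that pairs every member. Give the arcs at $o$ two *initial* colors, using a uniformly random bijection, and proceed downward.

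- At a one-way node, distribute its two colors over the link by a fair coin.
- At a two-way node where each color enters at one child and leaves at the other, extend the two colors along the link.
- At any other two-way node, give both link arcs one new color. Call such a node *turning*.

By induction from the leaves, each of the two colors of a member forms a directed path through it. Hence every color class is a directed cycle, and we identify the color with this cycle.

The bijection selected at any given member is uniformly distributed. Below a one-way node this is due to the coin. Below a two-way node, the two bijections of the parent produce the two bijections of the child. So each two-way node is turning with probability $\frac12$.

A node that continues its parent is turning exactly when the parent is. Conversely, a turning child of a turning node continues it. We may therefore speak of turning chains. No layer of a turning chain is turning, nor is the parent of its top.

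At every nonturning node, *protect* one child by a fair coin. Also protect $V\setminus\{o\}$ with probability $\frac12$. In every turning chain that has an unprotected top and a special link, choose a special link uniformly and *mark* its color. All these choices are independent given the coloring.

The first perturbation deletes each marked color for which neither color on the boundary of the top of its chain is marked. The second deletes only one of the two initial colors, chosen by a fair coin. In both, $z=-1$ on deleted arcs and $z=0$ elsewhere. Balance and (ii) are clear. Condition (iii) holds because the deletion of the colors of a one-way node does not depend on the coin that distributes them over its link.

For connectivity, let $S$ be a singleton, a nonturning node, or the top of a turning chain, and suppose that at most one of its two colors is deleted. We claim the following about the remaining digraph.

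(a) Every vertex of $S$ is connected to a surviving color of $S$.

(b) If both colors survive, they are connected to each other, unless $S$ is the unprotected top of a turning chain.

We use induction on $|S|$. A singleton lies on both of its colors. The children of a nonturning node have the same colors as the node, so (a) is inherited, and (b) follows from the protected child.

Now let $S$ be the top of a turning chain. There are colors $\gamma_0,\dots,\gamma_{\ell+1}$ such that $L_i$ has the colors $\gamma_i,\gamma_{i+1}$ and $S$ has the colors $\gamma_0,\gamma_{\ell+1}$. By the deletion rules and the hypothesis on $S$, at most one of them is deleted. By (b) for the layers, consecutive surviving colors are connected. So every surviving $\gamma_i$ is connected to a surviving color of $S$, and (a) follows from (a) for the layers. If $S$ is protected, none of $\gamma_1,\dots,\gamma_\ell$ is deleted, which gives (b).

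Both initial colors pass through $o$, so (a) for $V\setminus\{o\}$ proves (i).

Finally, consider a special link under the first perturbation. Its chain is turning with probability $\frac12$. Given any such coloring, the color of the link is marked with probability at least $\frac12\cdot\frac1{2R}$. Each of the two colors at the top of the chain is initial or was created in a chain strictly higher in the hierarchy. The tops of these at most two chains are protected by coins that are independent of each other and of this marking. So both colors are unmarked with conditional probability at least $\frac14$, and the link is deleted with probability at least $\frac1{32R}$. $\square$

*Proof of Theorem 1.4.* There are at most $J=\lfloor\log_Rn\rfloor+1$ classes. Let $M=3J+32R+2$. Choose the perturbation of Lemma 5.2 for each $j=0,\dots,J-1$ with probability $3/M$. Choose the two perturbations of Lemma 5.3 with probabilities $32R/M$ and $2/M$. The mixture has $\mathrm E z_a\le-1/M$ on the arcs at $o$ and on all two-way links.

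At a one-way node, the sum of $z$ over the link equals its sum over the two arcs entering the node. By (iii) and induction down the hierarchy, $\mathrm E z_a\le-1/M$ on one-way links as well. Therefore

$$
ATSP\le\Bigl(2-\frac2M\Bigr)c(x).
$$

For $R=\lceil\ln n/(\ln\ln n)^2\rceil$ we have $M=(3+o(1))\ln n/\ln\ln n$, which gives the bound.

To see that the constant cannot be increased, take $T_k$ with $\beta=3$, $r=\lceil\ln n\rceil$, and $k=\lfloor\log_r(n/6)\rfloor$. It has at most $n$ vertices. By Lemmas 3.1 and 3.2, its cycle cut point satisfies

$$
\frac{ATSP}{c(x)}\ge2-\frac2{3k}-\frac4r=2-\Bigl(\frac23+o(1)\Bigr)\frac{\ln\ln n}{\ln n}.\qquad\square
$$
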